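# ALMOST SURE CONVERGENCE OF STOCHASTIC APPROXIMATION PROCEDURES WITHOUT CONTINUITY AT THE ROOT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider the Robbins-Monro procedure $X_{n+1}=X_n-a_n(M(X_n)+\xi_n)$, where $a_n\to0$ and $\sum a_n=\infty$. Li (1994) characterized its convergence for a class of scalar functions $M$ that are continuous at the root and grow at most linearly. We relax both restrictions and work in $\mathbb R^d$.

Let $K$ be the convex hull of the limiting values of $M$ at the root. If $M$ is strictly monotone and obeys a growth bound, then $X_n$ converges to the root exactly when

$$\lim_{n\to\infty}\sup_{k\ge n}\frac{\operatorname{dist}\big(-\sum_{j=n}^k a_j\xi_j,\ (\sum_{j=n}^k a_j)K\big)}{1+\sum_{j=n}^k a_j}=0.$$

For $d=1$ and $a_n=1/n$, the growth bound holds if $\limsup_{|x|\to\infty}|M(x)|/(|x|\log|x|)<3.591\ldots$, and this constant is best possible.

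For i.i.d. errors with mean zero and nonincreasing steps, the displayed condition holds a.s. if and only if Li's condition holds a.s. or $-\xi_1\in K$ a.s. For bounded i.i.d. errors with mean zero and steps that need not be monotone, it holds a.s. if and only if $-\rho\xi_1\in K$ a.s., where $\rho\in[0,1]$ depends only on the steps.

*Key words and phrases:* Robbins-Monro procedure, almost sure convergence, discontinuous regression function, superlinear growth.

## 1. Introduction

Suppose that a function $M$ can be evaluated only with error and that we seek its root, which we place at the origin. The procedure of Robbins and Monro (1951) observes $Y_n=M(X_n)+\xi_n$ at the current estimate and moves to $X_{n+1}=X_n-a_nY_n$. Li (1994, Theorem 2.1) considered real functions $M$ that have the sign of $x$, stay away from zero outside each neighborhood of the root, and satisfy the linear growth bound used by Blum (1954). He proved that

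$$\lim_{n\to\infty}\sup_{k\ge n}\frac{\big|\sum_{j=n}^k a_j\xi_j\big|}{1+\sum_{j=n}^k a_j}=0 \tag{1.1}$$

is sufficient for $X_n\to0$, and that it is necessary when $M$ is continuous at the root.

Conditions of this kind go back to Kushner and Clark (1978) and Clark (1984). Wang, Chong and Kulkarni (1996) proved several of them equivalent, and necessary and sufficient, in Hilbert space. Chen (2002) avoids growth restrictions by truncating the iterates. In these works the necessity of a condition like (1.1) rests on continuity at the root. The recent sufficient conditions of Karandikar, Rao and Vidyasagar (2025) and Nguyen et al. (2026) allow heavy-tailed, state-dependent errors, but their hypotheses imply $|M(x)|\le C|x|$. Korostelev (1979) and Godovančuk and Korostelev (1983) obtained exact criteria for local convergence under particular tail assumptions.

For discontinuous $M$, differential inclusions give sufficient conditions (Benaïm, Hofbauer and Sorin (2005)), and a sharp minimum is known to tolerate small persistent errors (Nedić and Bertsekas (2010)). The closest precedent for our pathwise criterion is Kulkarni and Horn (1995), who relate a parametrized Kushner-Clark condition to properties of the regression function. We know that paper only from its abstract, and claim no priority for the idea of a tolerance depending on $M$.

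Here the tolerance is a convex set, and the criterion is exact for each function in our class. It applies to the untruncated procedure up to a sharp superlinear growth rate. We also determine when independent, centered, uniformly integrable errors satisfy it. One consequence is that, for nonincreasing steps and unbounded i.i.d. errors with mean zero, the continuity hypothesis can be deleted from Li's theorem. Section 2 states the pathwise results and Section 3 the probabilistic ones. They are proved in Sections 4 and 5.

## 2. Pathwise Convergence of the Robbins-Monro Procedure

Throughout, $M:\mathbb R^d\to\mathbb R^d$ is Borel measurable and bounded on bounded sets, with $M(0)=0$. The steps are positive constants with

(A) $\qquad a_n\to0$ and $t_n:=a_1+\cdots+a_n\to\infty$.

The starting point $X_1$ is arbitrary, and

$$X_{n+1}=X_n-a_n(M(X_n)+\xi_n). \tag{2.1}$$

The results of this section hold on each sample path and need no probabilistic assumption.

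Let $K$ be the convex hull of all limits of sequences $M(x_i)$ with $x_i\to0$. It is compact and contains $0$, and it equals $\{0\}$ exactly when $M$ is continuous at $0$. The letter $D$ always denotes a compact convex set containing $0$. Our condition on the errors is

$$\lim_{n\to\infty}\sup_{k\ge n}\frac{\operatorname{dist}\big(-\sum_{j=n}^k a_j\xi_j,\ (\sum_{j=n}^k a_j)D\big)}{1+\sum_{j=n}^k a_j}=0. \tag{$\mathrm N_D$}$$

Call a nondecreasing $g:[1,\infty)\to(0,\infty)$ *admissible* if, for some $s>1$, every solution of

$$r_{n+1}=r_n\max\{1,\ s\,a_ng(r_n)-1\},\qquad r_1\ge1, \tag{2.2}$$

is bounded. Every bounded $g$ is admissible. We use a sign condition and a growth condition on $M$.

$(\mathrm S_D)$ For each $\delta>0$ there is $\psi(\delta)>0$ such that
$$\langle M(x)-v,x\rangle\ge\psi(\delta)\big(|x|+|M(x)-v|\big)\quad\text{for } |x|\ge\delta,\ v\in D.$$

$(\mathrm G_D)$ There is an admissible $g$ such that
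$$|M(x)-v|^2\le g(|x|)\,\langle M(x)-v,x\rangle\quad\text{for } |x|\ge1,\ v\in D.$$

The subscript $0$ stands for $D=\{0\}$. Thus $(\mathrm N_0)$ is (1.1).

**Theorem 2.1.** (i) *If $X_n\to0$, then $(\mathrm N_K)$ holds.*

(ii) *If $(\mathrm S_D)$, $(\mathrm G_D)$ and $(\mathrm N_D)$ hold for some $D$, then $X_n\to0$.*

*In particular, under $(\mathrm S_K)$ and $(\mathrm G_K)$, $X_n\to0$ if and only if $(\mathrm N_K)$ holds.*

**Remark 2.1.** For $d=1$, $(\mathrm S_0)$ is equivalent to Li's conditions (M2) and (M3). Under it, the inequality in $(\mathrm G_0)$ reads $|M(x)|\le g(|x|)|x|$, and Li's (M1) is the case of bounded $g$. Hence Theorem 2.1 contains both halves of Li's theorem.

**Remark 2.2.** Condition $(\mathrm S_K)$ holds whenever $M$ is strictly monotone, that is, $\langle M(x)-M(y),x-y\rangle>0$ for $x\ne y$. This includes $M(x)\in\partial f(x)$ with $f:\mathbb R^d\to\mathbb R$ strictly convex. In that case $K=\partial f(0)$, and $(\mathrm G_K)$ holds if $f(x)\le C(1+|x|^2)$. These facts are proved in Section 4.

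The growth condition allows superlinear functions and is sharp in the following sense. Put
$$\kappa_\gamma=\min_{w>0}\,(1+e^w)w^{-\gamma},\qquad 0<\gamma\le1,$$
and let $w_\gamma$ be a minimizer. In particular $\kappa_1=3.591\ldots$.

**Theorem 2.2.** (i) *If $a_n\sim cn^{-\gamma}$ with $c>0$, then every positive nondecreasing $g$ with $\limsup_{r\to\infty}g(r)/(\log r)^\gamma<\kappa_\gamma/c$ is admissible.*

(ii) *If $a_n=cn^{-\gamma}$ and $M(x)=(\kappa_\gamma/c)\,x\max\{w_\gamma,\log|x|\}^\gamma$, then (2.1) has an unbounded solution with $\xi_n\equiv0$.*

(iii) *Let $\{a_n\}$ be nonincreasing, let $g$ be positive and nondecreasing, and let $M(x)=g(|x|)x$ for $|x|\ge1$. Suppose (2.2) has an unbounded solution for some $s\in(0,1)$. Then for each $B$ there is $r$ such that $|X_n|\to\infty$ whenever $|X_1|\ge r$ and $\sup_n a_n|\xi_n|\le B$.*

The equivalence in Theorem 2.1 can fail under $(\mathrm S_0)$ in place of $(\mathrm S_K)$. If $M(x_0)=v\in K$ for some $x_0\ne0$, the errors $\xi_n\equiv-v$ satisfy $(\mathrm N_K)$ and keep the procedure at $x_0$. On the line, a slightly stronger condition on the errors compensates for this.

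**Theorem 2.3.** *Let $d=1$, and assume $(\mathrm S_0)$ and $|M(x)|\le C(1+|x|)$. Suppose $M$ has one-sided limits at $0$ or is continuous in a punctured neighborhood of $0$. If $(\mathrm N_{qK})$ holds for some $q\in[0,1)$ and*
$$\liminf_{n\to\infty}t_n^{-1}\Big|\sum_{j=1}^n a_j\xi_j\Big|=0, \tag{2.3}$$
*then $X_n\to0$.*

## 3. Almost Sure Convergence Theorems for Independent Errors and Martingale Differences

For independent errors $(\mathrm N_D)$ has probability zero or one. Our first result says that, for i.i.d. errors and monotone steps, a jump changes the criterion only if it absorbs every possible value of the error.

**Theorem 3.1.** *Let $\{a_n\}$ be nonincreasing and let $\{\xi_n\}$ be i.i.d. with $E\xi_1=0$. Then $(\mathrm N_D)$ holds a.s. if and only if (1.1) holds a.s. or $P\{-\xi_1\in D\}=1$.*

General steps allow intermediate behavior. For a finite set $J\subset\mathbb N$ put $a(J)=\sum_{j\in J}a_j$. A statement holds for *late* intervals $J\subset\mathbb N$ if it holds whenever $\min J$ is large enough. For a real sequence $z=\{z_j\}$, let $\beta(z)\in[-\infty,\infty]$ be the infimum of the real numbers $m$ such that, for every $\varepsilon>0$,

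$$\sum_{j\in J}a_jz_j\le(m+\varepsilon)a(J)+\varepsilon\quad\text{for all late intervals }J. \tag{3.1}$$

Call $V\subset\mathbb N$ *thin* if $\sum_{j\in V}e^{-c/a_j}<\infty$ for every $c>0$, and define

$$\rho=\inf\{\beta(1_{\mathbb N\setminus V}):V\text{ thin}\}\in[0,1].$$

Thinness of $\mathbb N$ is the classical step condition for sub-Gaussian errors (see Benaïm (1999)). The number $\rho$ measures the local proportion of time taken by the steps that violate it.

**Theorem 3.2.** (i) *If $\{\xi_n\}$ is a martingale difference sequence with values in a compact convex set $\Gamma$, then $(\mathrm N_D)$ holds a.s. for $D=-\rho\Gamma$.*

(ii) *If $\{\xi_n\}$ is i.i.d. and bounded with $E\xi_1=0$, then $(\mathrm N_D)$ holds a.s. if and only if $P\{-\rho\xi_1\in D\}=1$.*

(iii) *For nonincreasing steps, $\rho=0$ if $a_n\log n\to0$, and $\rho=1$ otherwise. Among all steps satisfying (A), every value in $[0,1]$ occurs.*

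Combining these results with Theorem 2.1 gives the following.

**Corollary 3.1.** *Let $\{\xi_n\}$ be i.i.d. with $E\xi_1=0$.*

(i) *Suppose $\{a_n\}$ is nonincreasing, $(\mathrm S_0)$ and $(\mathrm G_0)$ hold, and $P\{-\xi_1\notin K\}>0$, as is the case for unbounded errors. Then $X_n\to0$ a.s. if and only if (1.1) holds a.s.*

(ii) *Suppose $(\mathrm S_K)$ and $(\mathrm G_K)$ hold and $\xi_1$ is bounded. Then $X_n\to0$ a.s. if and only if $-\rho\xi_1\in K$ a.s.*

**Remark 3.1.** Let $M(x)=x+m\operatorname{sgn}x$ with $m\ge0$, and let the errors be independent symmetric signs. Then $X_n\to0$ a.s. exactly when $m\ge\rho$, while (1.1) holds a.s. exactly when $\rho=0$. Thus (1.1) is not necessary in general, and Theorem 3.1 fails without monotone steps.

**Remark 3.2.** Bounded i.i.d. errors with mean zero satisfy (2.3) a.s., since $t_n^{-2}\sum_{j\le n}a_j^2\to0$. For these errors and $M$ as in Theorem 2.3, convergence to $0$ therefore has probability one if $-\rho\xi_1\in qK$ a.s. for some $q\in[0,1)$. It has probability zero if $P\{-\rho\xi_1\notin K\}>0$. We do not settle the remaining boundary case when $(\mathrm S_K)$ fails.

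The last result needs neither monotone steps nor identical distributions. It adapts the method used by Nagaev (1972) for the strong law of large numbers. Let $h_D(u)=\max_{v\in D}\langle u,v\rangle$, and define the *windows* of mesh $\eta>0$ by
$$I_k=I_k(\eta)=\{j:(k-1)\eta<t_j\le k\eta\}.$$
Call positive constants $T_j$ *truncation levels* if
$$T_j\to\infty,\qquad a_jT_j\to0,\qquad\sum_jP\{|\xi_j|>T_j\}<\infty.$$
Given such levels, let $\hat\xi_j$ be $\xi_j1_{\{|\xi_j|\le T_j\}}$ minus its mean, and put
$$R_k(u,m,\eta)=\sup\Big\{\lambda\ge0:\sum_{j\in I_k}\log Ee^{-\lambda a_j\langle u,\hat\xi_j\rangle}\le\lambda m\,a(I_k)\Big\}.$$

**Theorem 3.3.** *Let $\{\xi_n\}$ be independent and uniformly integrable with $E\xi_n=0$. If no truncation levels exist, then $(\mathrm N_D)$ fails a.s. Otherwise, for any choice of levels, $(\mathrm N_D)$ holds a.s. if and only if*
$$\sum_ke^{-cR_k(u,m,\eta)}<\infty\quad\text{for all }|u|=1,\ m>h_D(u),\ \eta>0,\ c>0.$$

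## 4. Proofs for Results in Section 2

We write $C$ for positive constants that may change from line to line. In this section they may depend on the sample path. The first lemma is a set-valued form of the decomposition condition in Wang, Chong and Kulkarni (1996).

**Lemma 4.1.** *If $(\mathrm N_D)$ holds, then $a_n\xi_n\to0$. Moreover, there are $z_n\to0$ and $v_n$ with $\operatorname{dist}(v_n,D)\to0$ such that $y_n=X_n-z_n$ satisfies, for large $n$,*
$$y_{n+1}=y_n-a_nW_n,\qquad W_n=M(X_n)-v_n. \tag{4.1}$$

**Proof.** Taking $k=n$ gives the first claim. Let $\varepsilon_n$ be the supremum in $(\mathrm N_D)$. Starting from a large index, cut the integers into consecutive blocks, the block starting at $n$ being the shortest nonempty interval $J$ with $a(J)\ge\sqrt{\varepsilon_n}$. By (A) the blocks are finite and $a(J)\to0$. For $j\in J$ put
$$v_j=-\frac1{a(J)}\sum_{i\in J}a_i\xi_i,\qquad z_j=-\sum_{i\in J,\ i<j}a_i(\xi_i+v_i).$$
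Then $\operatorname{dist}(v_j,D)\le\varepsilon_n+\sqrt{\varepsilon_n}$ and $|z_j|\le\varepsilon_n(1+a(J))+Ca(J)$. The sum of $a_i(\xi_i+v_i)$ over a whole block is zero. Hence $z_{j+1}-z_j=-a_j(\xi_j+v_j)$ holds also at the end of each block, and (4.1) follows. ∎

**Proof of Theorem 2.1.** (i) If $X_n\to0$, local boundedness gives $\operatorname{dist}(M(X_n),K)\to0$. By (2.1),
$$-\sum_{j=n}^ka_j\xi_j=X_{k+1}-X_n+\sum_{j=n}^ka_jM(X_j).$$
Since $K$ is convex, the ratio in $(\mathrm N_K)$ is at most $|X_{k+1}-X_n|+\sup_{j\ge n}\operatorname{dist}(M(X_j),K)$. This tends to zero uniformly in $k\ge n$.

(ii) Apply Lemma 4.1. Let $\bar v_n$ be the point of $D$ nearest to $v_n$, and put $\bar W_n=M(X_n)-\bar v_n$ and $Q_n=\langle\bar W_n,X_n\rangle$. Fix $\delta>0$. If $|X_n|\ge\delta$, then $Q_n\ge\psi(\delta)(|X_n|+|\bar W_n|)$, and hence $|\bar W_n|\ge\psi(\delta)$. Also
$$|\langle W_n,y_n\rangle-Q_n|\le|v_n-\bar v_n|\,|y_n|+|\bar W_n|\,|z_n|.$$
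Thus, as $n\to\infty$ through the indices with $|X_n|\ge\delta$,
$$\langle W_n,y_n\rangle=(1+o(1))Q_n,\qquad|W_n|=(1+o(1))|\bar W_n|. \tag{4.2}$$

We first prove boundedness. Let $s>1$ be as in the definition of admissibility. For large $n$ with $|X_n|\ge1$, (4.2) and $(\mathrm G_D)$ give $|W_n|^2\le G_n\langle W_n,y_n\rangle$, where $G_n=sg(|X_n|)$. Equivalently, $|W_n-G_ny_n/2|\le G_n|y_n|/2$. Therefore
$$|y_{n+1}|\le\big(|1-a_nG_n/2|+a_nG_n/2\big)|y_n|=\max\{1,a_nG_n-1\}\,|y_n|.$$
For large $n$ with $|X_n|<1$ we have $|y_{n+1}|\le2$. Choose $N$ so that these two statements and $|z_n|\le1$ hold for $n\ge N$. Let $r_n$ solve (2.2) with $r_1=\max\{3,|y_N|+1\}$. Induction gives $|X_n|\le|y_n|+1\le r_n$ for $n\ge N$. Hence $\{X_n\}$ and $\{W_n\}$ are bounded.

Now fix $\delta>0$ and let $n$ be large. If $|y_n|\ge2\delta$, then (4.1) and (4.2) give
$$|y_{n+1}|^2\le|y_n|^2-a_n\delta\psi(\delta).$$
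If $|y_n|<2\delta$, then $|y_{n+1}|<3\delta$. By (A) the second case occurs infinitely often, so $\limsup|y_n|\le3\delta$. Thus $X_n\to0$. ∎

**Proof of Remark 2.2.** Let $M$ be strictly monotone. Taking limits and convex combinations gives $\langle M(x)-v,x\rangle\ge0$ for all $v\in K$. We claim that
$$c_\delta:=\inf\{\langle M(\delta u)-v,u\rangle:|u|=1,\ v\in K\}>0.$$
Otherwise there are sequences with $u_i\to u$, $v_i\to v$, $M(\delta u_i)\to w$ and $\langle w-v,u\rangle=0$. This contradicts
$$\langle w,u\rangle\ge\langle M(\delta u/2),u\rangle>\langle M(\delta u/4),u\rangle\ge\langle v,u\rangle.$$

Let $|x|\ge\delta$, $v\in K$ and $W=M(x)-v$. Monotonicity along the ray through $x$ gives $\langle W,x\rangle\ge c_\delta|x|$. Monotonicity applied to $x$ and $W/|W|$ gives $|W|\le\langle W,x\rangle+C(1+|x|)$. Together these imply $(\mathrm S_K)$.

Next let $M(x)\in\partial f(x)$. The graph of $\partial f$ is closed, and $\partial f(0)$ is the convex hull of the limits of gradients at points tending to $0$ (Rockafellar (1970, Theorem 25.6)). Hence $K=\partial f(0)$. Under the quadratic bound, $F=f-f(0)-\langle v,\cdot\rangle$ satisfies $0\le F(x)\le B(1+|x|^2)$, with $B$ independent of $v\in K$. Since $W\in\partial F(x)$,
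$$t|W|^2-\langle W,x\rangle\le F(tW)\le B+Bt^2|W|^2.$$
Taking $t=1/(2B)$ gives $|W|^2\le4B(\langle W,x\rangle+B)\le C\langle W,x\rangle$ for $|x|\ge1$. ∎

**Proof of Theorem 2.2.** (i) Choose $s>1$ and $\sigma>0$ such that $sa_ng(r)\le e^{-\sigma}\kappa_\gamma(n^{-1}\log r)^\gamma$ for all large $n$ and $r$. Suppose a solution of (2.2) is unbounded, and put $w_n=n^{-1}\log r_n$. For large $n$,
$$sa_ng(r_n)\le e^{-\sigma}\kappa_\gamma w_n^\gamma\le1+e^{w_n-\sigma}. \tag{4.3}$$
Thus $\log r_{n+1}\le\log r_n+(w_n-\sigma)^+$, which is the same as
$$w_{n+1}\le w_n-\frac{\min\{w_n,\sigma\}}{n+1}.$$
It follows that $w_n\to0$. By (4.3), $sa_ng(r_n)\to0$, so $r_n$ is eventually constant. This is a contradiction.

(ii) If $|X_n|=e^{nw_\gamma}$, then $X_{n+1}=(1-\kappa_\gamma w_\gamma^\gamma)X_n=-e^{w_\gamma}X_n$. Start with $|X_1|=e^{w_\gamma}$.

(iii) Solutions of (2.2) increase with $r_1$, so there is an unbounded one with $2(1-s)r_1\ge B$. It satisfies $sa_ng(r_n)>2$ for all $n$, since otherwise it would be constant from that index on. If $|X_n|\ge r_n$, then
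$$|X_{n+1}|\ge r_n(a_ng(r_n)-1)-B\ge r_{n+1}+2(1-s)r_n-B\ge r_{n+1}.$$
Take $r=r_1$. ∎

**Proof of Theorem 2.3.** Suppose $|X_n|\ge\delta>0$ for all large $n$. Linear growth and $a_n\xi_n\to0$ give $|X_{n+1}-X_n|<|X_n|$ eventually. So $X_n$ eventually has constant sign, say positive. Then
$$0<X_{n+1}\le C-\psi(\delta)t_n-\sum_{j\le n}a_j\xi_j,$$
contrary to (2.3). Hence $\liminf|X_n|=0$.

Write $K=[k_-,k_+]$, so that $k_+=\limsup_{x\downarrow0}M(x)$, and fix $\varepsilon>0$. There is a nondegenerate closed interval in $(0,\varepsilon)$ on which $\inf M>qk_+$. This follows from $(\mathrm S_0)$ if $k_+=0$, and from the regularity assumption otherwise. Let $r$ be its midpoint. By (4.1), $y_{n+1}<y_n$ when $n$ is large and $y_n$ lies in a fixed neighborhood of $r$. Symmetrically, there is $l\in(-\varepsilon,0)$ near which $y_{n+1}>y_n$.

The increments made from points of $[l,r]$ tend to zero uniformly. Thus, for large $n$, $y_n\in[l,r]$ implies $y_{n+1}\in[l,r]$. Since $\liminf|y_n|=0$, we obtain $\limsup|X_n|\le\varepsilon$. ∎

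## 5. Proofs for Section 3

For real $m$, (3.1) holds for every $\varepsilon>0$ exactly when $\beta(z)\le m$. The functional $\beta$ is monotone, positively homogeneous and subadditive where finite, and $\beta(z+c)=\beta(z)+c$. It is unchanged on adding a sequence $z'$ with $z'_j\to0$ or with $\sum a_j|z'_j|<\infty$. In particular, it is a.s. constant for independent variables.

For a real sequence $\zeta$ write $S(J)=\sum_{j\in J}a_j\zeta_j$. Since $a(I_k)\to\eta$,
$$\limsup_kS(I_k)\le\beta(\zeta)\eta. \tag{5.1}$$

**Lemma 5.1.** *$(\mathrm N_D)$ implies $\beta(-\langle u,\xi\rangle)\le h_D(u)$ for every unit vector $u$. Conversely, these inequalities for a countable dense set of unit vectors imply $(\mathrm N_D)$.*

**Proof.** Put $x=-\sum_{j\in J}a_j\xi_j$, $\tau=a(J)$ and $\Delta=\operatorname{dist}(x,\tau D)$. Then
$$\Delta=\max_{|u|=1}\big(\langle u,x\rangle-\tau h_D(u)\big)^+,$$
which gives the first claim. The function being maximized has Lipschitz constant at most $\Delta+2B\tau$, where $B=\max_{v\in D}|v|$. Using a finite $\varepsilon$-net from the dense set, we get $\Delta\le\varepsilon(1+\tau)+\varepsilon(\Delta+2B\tau)$ for late $J$. This gives the converse. ∎

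**Lemma 5.2.** *Let $\zeta_j$ be independent, with $E\zeta_j=0$, $E|\zeta_j|\le B$ and $a_j|\zeta_j|\le\delta_j$ for constants $\delta_j\to0$. Put*
$$\Lambda_I(\lambda)=\log Ee^{\lambda S(I)},\qquad R(I,m)=\sup\{\lambda\ge0:\Lambda_I(\lambda)\le\lambda m\,a(I)\}.$$
*For $m\ge0$ the following are equivalent:*

(a) *$\beta(\zeta)\le m$ a.s.;*

(b) *$\limsup_kS(I_k(\eta))\le m\eta$ a.s. for every $\eta>0$;*

(c) *$\sum_ke^{-cR(I_k(\eta),m')}<\infty$ for all $m'>m$, $\eta>0$ and $c>0$.*

**Proof.** By convexity, the inequality defining $R$ holds for all $0\le\lambda<R$. Hence $P\{S(I)>m'a(I)+c\}\le e^{-cR(I,m')}$, and (c) implies (b). By (5.1), (a) implies (b). Now assume (b). The windows are independent, so the Borel-Cantelli lemma gives
$$\sum_kP\{S(I_k)>m\eta+\varepsilon\}<\infty\quad\text{for all }\eta,\varepsilon>0. \tag{5.2}$$

*Proof of* (a). Let $S_k^*$ be the maximum of $S(J)$ over intervals $J\subset I_k$. Let $F_k$ be the event that all initial and final segments of $I_k$ have sum at least $-\varepsilon$. Since $\operatorname{Var}S(I_k)\le Ba(I_k)\max_{I_k}\delta_j\to0$, Kolmogorov's inequality gives $P(F_k)\to1$. Increasing events in independent variables are positively correlated (Harris's inequality; see Esary, Proschan and Walkup (1967)). Therefore
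$$P\{S_k^*>m\eta+3\varepsilon\}P(F_k)\le P\big(\{S_k^*>m\eta+3\varepsilon\}\cap F_k\big)\le P\{S(I_k)>m\eta+\varepsilon\}.$$
By (5.2), $\limsup S_k^*\le m\eta$ a.s. Every interval consists of whole windows and at most two partial ones. Thus, a.s., $S(J)\le(m+\varepsilon)(a(J)+2\eta)$ for late $J$. Letting $\eta$ and $\varepsilon$ tend to zero along sequences gives (a).

*Proof of* (c). Fix $m'>m$, and let $I$ be a late window with $R=R(I,m')<\infty$. Then $R>0$ and $\Lambda_I(R)=Rm'a(I)$. So some $\lambda\in(0,R)$ satisfies $\Lambda_I'(\lambda)=m'a(I)$.

Under $d\tilde P=e^{\lambda S(I)-\Lambda_I(\lambda)}dP$ the variables remain independent, and $S(I)$ has mean $m'a(I)$. Since $Ee^{\lambda a_j\zeta_j}\ge1$, we have $\tilde E\zeta_j^-\le E\zeta_j^-\le B/2$. The variance of $S(I)$ under $\tilde P$ is thus at most
$$\max_I\delta_j\sum_{j\in I}a_j\tilde E(\zeta_j+2\zeta_j^-)\le(m'+B)\,a(I)\max_I\delta_j\to0.$$
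With $m''=(m+m')/2$, it follows that $\tilde P\{m''\eta<S(I)<2m'\eta\}\ge1/2$. As $\Lambda_I\ge0$,
$$P\{S(I)>m''\eta\}\ge\tfrac12e^{-2m'\eta R}.$$
By (5.2), the series in (c) converges whenever $c\ge2m'\eta$.

For general $c$, choose an integer $N\ge2m'\eta/c$. A window $I$ of mesh $\eta$ is the union of $N$ windows $J$ of mesh $\eta/N$, and $R(I,m')\ge\min_JR(J,m')$ by additivity of $\Lambda$. Hence the series for mesh $\eta$ is bounded by the series for mesh $\eta/N$, which converges. ∎

**Proof of Theorem 3.3.** If $(\mathrm N_D)$ holds a.s., then $a_j\xi_j\to0$ a.s. This property alone yields truncation levels. Indeed, by the Borel-Cantelli lemma there are $N_1<N_2<\cdots$ with $\sum_{j\ge N_i}P\{a_j|\xi_j|>1/i\}\le2^{-i}$. Take $T_j=\max\{1/(ia_j),a_j^{-1/2}\}$ for $N_i\le j<N_{i+1}$.

For any truncation levels, uniform integrability and the Borel-Cantelli lemma give $\hat\xi_j-\xi_j\to0$ a.s. The sequence $-\langle u,\hat\xi_j\rangle$ therefore has the same $\beta$ as $-\langle u,\xi_j\rangle$, and it satisfies the hypotheses of Lemma 5.2. Lemmas 5.1 and 5.2 complete the proof. ∎

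The lower bound in the next lemma uses runs of large values, an idea familiar from Erdős and Rényi (1970). Here the runs are placed on the largest steps in each window.

**Lemma 5.3.** (i) *If $\{\zeta_j\}$ is a uniformly bounded martingale difference sequence with $\zeta_j\le b$, then $\beta(\zeta)\le\rho b$ a.s.*

(ii) *If $\{\zeta_j\}$ is i.i.d. with mean zero and $b=\operatorname{ess\,sup}\zeta_1\le\infty$, then $\beta(\zeta)\ge\rho b$ a.s., where $0\cdot\infty=0$. Equality holds if $b<\infty$.*

**Proof.** (i) Let $|\zeta_j|\le B$, let $V$ be thin, and take $\eta=1$. For windows meeting $V$, let $\sigma_k$ be the largest $a_j$ with $j\in I_k\cap V$. For large $k$, $\sum_{I_k\cap V}a_j^2\le2\sigma_k$, and the maximal form of the Azuma-Hoeffding inequality gives
$$P\Big\{\max_n\Big|\sum_{j\in I_k\cap V,\ j\le n}a_j\zeta_j\Big|>\varepsilon\Big\}\le2\exp\Big(-\frac{\varepsilon^2}{4B^2\sigma_k}\Big).$$
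This is summable because $V$ is thin. An interval $J$ meets at most $a(J)+2$ windows, so a.s. $|S(J\cap V)|\le2\varepsilon(a(J)+2)$ for late $J$. Since $S(J)\le S(J\cap V)+b\,a(J\setminus V)$, we get $\beta(\zeta)\le b\,\beta(1_{\mathbb N\setminus V})$ a.s. Take a sequence of thin sets approaching the infimum $\rho$.

(ii) Suppose first that $b<\infty$, and let $\mu_L=E\max\{\zeta_1,-L\}$. Part (i), applied to $\max\{\zeta_j,-L\}-\mu_L$, gives $\beta(\zeta)\le\mu_L+\rho b$. Since $\mu_L\to0$ as $L\to\infty$, only the lower bound remains.

Splitting $\zeta_j$ into a bounded centered part and a part that is small in $L^1$ shows that
$$S(H_k)\to0\text{ in probability for any deterministic }H_k\subset I_k. \tag{5.3}$$
By (5.1), the constant $\beta=\beta(\zeta)$ is therefore nonnegative. Suppose $\beta<\rho b$. Choose $0<r<\rho$ and $0<b'<b$ with $\beta<rb'$, and put $p=P\{\zeta_1>b'\}\in(0,1)$.

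Fix $\eta$. List the indices of each nonempty $I_k$ in order of decreasing step size. Let $G_k$ be the shortest initial part of the list with $a(G_k)\ge ra(I_k)$, and let $\sigma_k$ be its smallest step. Then $a(G_k)/a(I_k)\to r$, all steps in $I_k\setminus G_k$ are at most $\sigma_k$, and $\#G_k\le2\eta/\sigma_k$ for large $k$.

Put $\varepsilon=(rb'-\beta)\eta/3$. Consider the event that $\zeta_j>b'$ for all $j\in G_k$ and $S(I_k\setminus G_k)>-\varepsilon$. For large $k$ it forces $S(I_k)>\beta\eta+\varepsilon$, and by (5.3) it has probability at least $\frac12p^{2\eta/\sigma_k}$. These events are independent, so (5.1) gives $\sum_kp^{2\eta/\sigma_k}<\infty$. With $V_\eta=\bigcup_k(I_k\setminus G_k)$, it follows that $\sum_{j\in V_\eta}a_jp^{2\eta/a_j}<\infty$. Since $p^{\eta/a_j}\le a_j$ eventually,
$$\sum_{j\in V_\eta}p^{3\eta/a_j}<\infty. \tag{5.4}$$

Choose integers $N_1<N_2<\cdots$ with the following properties for $\eta=1/i$. The terms of (5.4) with $t_j>N_i$ sum to at most $2^{-i}$. Every window beyond time $N_i$ satisfies $a(I_k)\le2/i$ and $a(G_k)\le(r+1/i)a(I_k)$. Define
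$$V=\bigcup_i\{j\in V_{1/i}:N_i<t_j\le N_{i+1}\}.$$
For each $c>0$ we have $e^{-c/a_j}\le p^{3/(ia_j)}$ for all large $i$, so $V$ is thin. Every interval $J$ beyond time $N_i$ satisfies $a(J\setminus V)\le(r+1/i)a(J)+4/i$. Hence $\rho\le r$, a contradiction. ∎

**Proof of Theorem 3.2.** Apply Lemma 5.3 to $\zeta_j=-\langle u,\xi_j\rangle$. Together with Lemma 5.1, this gives (i). In (ii) it shows that $(\mathrm N_D)$ holds a.s. exactly when $\operatorname{ess\,sup}\langle u,-\rho\xi_1\rangle\le h_D(u)$ for all unit $u$. This means $-\rho\xi_1\in D$ a.s.

(iii) If $a_n\log n\to0$, then $\mathbb N$ is thin and $\rho=0$. Suppose the steps are nonincreasing and $\rho<1$. By (5.1), some thin set contains an index $j_k$ from every late window $I_k(1)$. For each $c>0$ and large $k$,
$$\sum_{j\in I_{k+1}}e^{-2c/a_j}\le\sum_{j\in I_{k+1}}a_je^{-c/a_j}\le2e^{-c/a_{j_k}}.$$
So $\sum_ne^{-2c/a_n}<\infty$. Its terms are nonincreasing, which gives $ne^{-2c/a_n}\to0$. Thus $\limsup a_n\log n\le2c$ for every $c>0$.

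Finally, fix $r\in(0,1)$ and form the steps in groups. Group $i$ has one large step $1/\log(i+1)$. It is followed by small steps whose sum is $(1-r)/(r\log(i+1))$ and whose squares sum to at most $2^{-i}$. The small steps form a thin set, so $\rho\le r$.

Conversely, taking $c=1/2$ shows that a thin set $V$ contains only $O(\sqrt N)$ large steps from groups $N,\ldots,2N$. Hence these groups include a run, of length at least a constant times $\sqrt N$, whose large steps avoid $V$. The corresponding interval $J$ satisfies $a(J\setminus V)\ge ra(J)$, and $a(J)\to\infty$ with $N$. Thus $\rho\ge r$. ∎

**Lemma 5.4.** *Let $\{a_n\}$ be nonincreasing, and let $\{\zeta_j\}$ be i.i.d., centered and unbounded above. If $a_j\zeta_j\to0$ and $\beta(\zeta)<\infty$ a.s., then $\beta(\zeta)=0$ a.s.*

**Proof.** We know that $\beta(\zeta)\ge0$. Fix $m>\beta(\zeta)$ and $\varepsilon\in(0,m)$. Let $\zeta_j^T$ be $\zeta_j1_{\{|\zeta_j|\le T\}}$ minus its mean. The function
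$$\phi_T(t)=t^{-1}\log Ee^{t\zeta_1^T}$$
is nondecreasing in $t>0$.

*Step 1.* We show that there are $H$ and $T_*$ such that
$$\phi_T(t)>\varepsilon\ \Longrightarrow\ \phi_T(Ht)>m\qquad(t>0,\ T\ge T_*). \tag{5.5}$$
Let $\chi(x)=e^x-1-x$, $L=6m/\varepsilon$ and $Z=|\zeta_1|+E|\zeta_1|$, so that $|\zeta_1^T|\le Z$. For $x\ge0$, $\chi(-x)$ is increasing and at most $\min\{x,x^2\}$. By dominated convergence there is $t_0\in(0,1/(mL)]$ with $E\chi(-tZ)\le\varepsilon t/2$ for $t\le t_0$.

If $t\le t_0$ and $\phi_T(t)>\varepsilon$, then $E\chi(t\zeta_1^T)>\varepsilon t$, and so $E\chi(t(\zeta_1^T)^+)>\varepsilon t/2$. Since $\chi(Lx)\ge L^2\chi(x)$ for $x\ge0$,
$$Ee^{Lt\zeta_1^T}\ge1+L^2\varepsilon t/2=1+3mLt>e^{mLt}.$$
Thus $\phi_T(Lt)>m$.

As $\zeta_1$ is unbounded above, there are $p>0$ and $T_*$ with $P\{\zeta_1^T>m+1\}\ge p$ for $T\ge T_*$. For $t>t_0$ this gives $\phi_T(Ht)\ge m+1+(\log p)/(Ht_0)$. Any sufficiently large $H\ge L$ now satisfies (5.5).

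*Step 2.* We arrange that adjacent windows can be compared at a common truncation level. Take truncation levels $T_j$ for $\zeta$ as in the proof of Theorem 3.3. Since the steps are nonincreasing, $\max_{i\le j}T_i$ are also truncation levels. So we may assume $T_j$ nondecreasing. Put $\hat\zeta_j=\zeta_j^{T_j}$.

Fix $\eta$ and ignore finitely many initial windows. Let $n_k=\min I_k$ and $\tau_k=T_{n_k}$. For $j\in I_k$ put
$$\zeta_j'=\zeta_j^{\tau_k},\qquad\zeta_j''=\zeta_j^{\tau_{k-1}}.$$
Since $\tau_{k-1}\le\tau_k\le T_j\le\tau_{k+1}$,
$$\sum_ja_jE\big(|\hat\zeta_j-\zeta_j'|+|\hat\zeta_j-\zeta_j''|\big)\le C\sum_kE|\zeta_1|1_{\{\tau_{k-1}<|\zeta_1|\le\tau_{k+1}\}}<\infty. \tag{5.6}$$
Hence $\beta(\zeta')=\beta(\hat\zeta)=\beta(\zeta)<m$. Let $R_k=R(I_k,m)$, computed for $\zeta'$. By Lemma 5.2,
$$\sum_ke^{-cR_k}<\infty\quad\text{for every }c>0. \tag{5.7}$$

*Step 3.* Let $k$ be large and $0<\lambda<R_{k-1}$. Then
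$$\sum_{j\in I_{k-1}}a_j\phi_{\tau_{k-1}}(\lambda a_j)\le m\,a(I_{k-1}).$$
Every step in $I_{k-1}$ is at least $a_{n_k}$, so $\phi_{\tau_{k-1}}(\lambda a_{n_k})\le m$. Every step in $I_k$ is at most $a_{n_k}$, so (5.5) gives $\phi_{\tau_{k-1}}(\lambda a_j/H)\le\varepsilon$ for $j\in I_k$. Applying the exponential Markov inequality with parameter $\lambda/H$ and letting $\lambda\uparrow R_{k-1}$, we obtain
$$P\Big\{\sum_{j\in I_k}a_j\zeta_j''>\varepsilon a(I_k)+\varepsilon\Big\}\le e^{-\varepsilon R_{k-1}/H}.$$
By (5.6) and (5.7), $\limsup_k\sum_{j\in I_k}a_j\hat\zeta_j\le\varepsilon(\eta+1)$ a.s. Since $\varepsilon$ and $\eta$ are arbitrary, $\hat\zeta$ satisfies Lemma 5.2(b) with $0$ in place of $m$. Hence $\beta(\zeta)=\beta(\hat\zeta)\le0$. ∎

**Proof of Theorem 3.1.** Either alternative implies $(\mathrm N_D)$, because $D$ is convex and contains $0$.

Conversely, suppose $(\mathrm N_D)$ holds a.s. For a unit vector $u$ put $\zeta_j=-\langle u,\xi_j\rangle$ and $b(u)=\operatorname{ess\,sup}\zeta_1$. Then $a_j\zeta_j\to0$ and $\beta(\zeta)\le h_D(u)$ a.s. By Theorem 3.2(iii), $\rho$ is $0$ or $1$.

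If $\rho=1$, Lemma 5.3 gives $b(u)\le h_D(u)$ for every $u$, so $-\xi_1\in D$ a.s. If $\rho=0$, then $\beta(\zeta)=0$ a.s. for every $u$, by Lemma 5.3 when $b(u)<\infty$ and by Lemma 5.4 when $b(u)=\infty$. Lemma 5.1 then gives (1.1) a.s. ∎
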